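\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ex}[theorem]{Example}
\allowdisplaybreaks

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Overlapping Bipartite Communities:\\ A Higher-Order Cheeger Inequality with No Dependence on $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$ smallest eigenvalues of the normalized Laplacian of a graph can be rounded to $k$ disjoint communities, and the $k$ largest to $k$ disjoint bipartite communities.
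In both cases the rounding must lose a factor of $\sqrt{\log k}$ compared with Cheeger's inequality.

We show that this factor is exactly the price of disjointness.
Every graph has $k$ vertex sets whose indicator vectors are robustly independent and span a space on which the Rayleigh quotient is at most $C\sqrt{\lambda_k}$, where $C$ is absolute.
It also has $k$ nearly orthogonal bipartite communities that satisfy the corresponding bound $C\sqrt{2-\lambda_{n+1-k}}$.
Thus every eigenvalue has a combinatorial description that is as accurate as Cheeger's description of $\lambda_2$.
If each vertex may belong to at most $p\le k/2$ of the communities, then the loss is of order $\sqrt{\log(k/p)}$, and this is sharp for all $k$ and $p$.
The case $p=1$ contains the recent sharp higher-order Cheeger inequality.
\end{abstract}

\section{Introduction}

A community in a graph is a vertex set that few edges leave.
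A bipartite community is a pair of disjoint vertex sets such that most edges that touch either set run between the two.
Spectral methods look for the first kind at the bottom of the Laplacian spectrum and for the second kind at the top.
For one community, Cheeger's inequality and its dual say that the eigenvalue determines the best possible quality up to a square root.
For $k$ disjoint communities the correspondence deteriorates as $k$ grows.
This leaves a basic question: what structure do $k$ extreme eigenvalues measure, with an accuracy that does not depend on $k$?

Let $G=(V,E)$ be an undirected graph on $n$ vertices with positive edge weights $w_{uv}$, no loops, and no isolated vertices.
Write $d(u)=\sum_v w_{uv}$ and $\vol(S)=\sum_{u\in S}d(u)$.
For disjoint sets $S$ and $T$, let $w(S,T)$ be the total weight of the edges between them.
Following Atay and Liu \cite{AL}, we treat both kinds of community at once by fixing a \emph{signature} $\sigma:E\to\{1,-1\}$.
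Orient each edge arbitrarily, and for $f:V\to\R$ put
\[
\nabla f(uv)=f(u)-\sigma_{uv}f(v),\qquad
\cR(f)=\frac{\|\nabla f\|^2}{\|f\|^2}=\frac{\sum_{uv\in E}w_{uv}\,\nabla f(uv)^2}{\sum_{u}d(u)f(u)^2}.
\]
Inner products of functions on $V$ are always weighted by $d$, and those of functions on $E$ by $w$.
Let $\lambda_1^\sigma\le\cdots\le\lambda_n^\sigma$ be the eigenvalues of the Rayleigh quotient $\cR$, and let $\bar\lambda_k^\sigma=\frac1k\sum_{i\le k}\lambda_i^\sigma$.

A \emph{community} is a nonzero vector $x\in\{-1,0,1\}^V$.
Its \emph{conductance} is
\[
\phi(x)=\frac{b(x)}{\vol(\supp x)},\qquad\mbox{where}\quad b(x)=\sum_{uv\in E}w_{uv}|\nabla x(uv)|.
\]
Note that $\phi(x)\le\cR(x)\le2\phi(x)$.
Communities are called \emph{disjoint} if their supports are.
If $\sigma\equiv1$, then the $\lambda_i^\sigma$ are the eigenvalues $\lambda_i$ of the normalized Laplacian, and $\phi(\one_S)$ is the usual conductance of $S$.
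If $\sigma\equiv-1$, then $\lambda_i^\sigma=2-\lambda_{n+1-i}$, and $\phi(\one_S-\one_{S'})$ is the bipartite conductance of the pair $S,S'$.

Lee, Oveis Gharan, and Trevisan \cite{LGT} found $k$ disjoint sets of conductance $O(k^2\sqrt{\lambda_k})$.
They, and independently Louis, Raghavendra, Tetali, and Vempala \cite{LRTV}, also found $\Omega(k)$ disjoint sets of conductance $O(\sqrt{\lambda_k\log k})$, and showed that the logarithm is necessary.
The sharp bound for exactly $k$ sets was proved recently by Li, who reports that Lau obtained it independently.

\begin{theorem}[Li \cite{Li}]\label{li}
Let $\sigma\equiv1$ and $1\le k\le n$.
There are $k$ disjoint nonempty sets, each of conductance $O(\sqrt{\lambda_k\log(k+1)})$.
\end{theorem}

At the other end of the spectrum, the inequality for one bipartite community is due to Trevisan \cite{T} and to Bauer and Jost \cite{BJ}.
Liu \cite{L} extended it to $k$ disjoint bipartite communities with a loss of $O(k^3)$.
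Yancey and Yancey reduced the loss and replaced the $k$th eigenvalue by an average.

\begin{theorem}[Yancey and Yancey \cite{YY}]\label{yy}
Let $\sigma\equiv-1$ and $2\le k\le n$.
There are disjoint communities $x_1,\ldots,x_k$ with $\phi(x_i)=O\big(\frac{k^2}{k+1-i}\sqrt{\bar\lambda_k^\sigma}\big)$.
There are also $\lfloor k/4\rfloor$ disjoint communities of conductance $O\big(\sqrt{\bar\lambda_k^\sigma\log k}\big)$.
\end{theorem}

They show that the logarithm is necessary with a bipartite noisy hypercube.
Two features of that example are our starting point.
First, the graph is not short of good bipartite communities.
The relevant eigenvectors are themselves $\pm1$-valued, and they are disqualified only because they overlap.
Second, the example has a free parameter, and it rules out all communities that occupy at most a $p/k$ fraction of the graph for any chosen $p$ in a wide range.
Disjointness uses only the case $p=1$.
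Overlap is also natural in applications; the discussion of gene interactions in \cite{YY} points out that one module may take part in many communities.

We therefore let communities overlap, and measure a family $x_1,\ldots,x_k$ in three ways.
Its \emph{overlap} is the largest number of supports that contain a common vertex.
Its \emph{Gram matrix} is $\Gamma=(\langle\hat x_i,\hat x_j\rangle)_{i,j}$, where $\hat x_i=x_i/\|x_i\|$.
We call the family \emph{robustly independent} if $\Gamma\succeq\frac12I$, which prevents near copies of a few communities from being counted as many.
Its \emph{joint conductance} is
\[
\Phi(x_1,\ldots,x_k)=\max\{\cR(f):0\ne f\in\operatorname{span}(x_1,\ldots,x_k)\}.
\]
Always $\Phi\ge\max_i\phi(x_i)$.
For disjoint communities $\Gamma=I$ and $\Phi\le4\max_i\phi(x_i)$, so $\Phi$ extends the usual objective.

Every robustly independent family satisfies
\begin{equation}\label{easy}
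\Phi(x_1,\ldots,x_k)\ge\lambda_k^\sigma\qquad\mbox{and}\qquad\frac1k\sum_i\phi(x_i)\ge\frac14\bar\lambda_k^\sigma .
\end{equation}
The first inequality is the Courant--Fischer principle.
For the second, the operator $\sum_i\hat x_i\hat x_i^*$ is at least half of the projection onto the span, so Ky Fan's principle gives $\sum_i\cR(x_i)\ge\frac12\sum_{i\le k}\lambda_i^\sigma$.
Our main result reverses both inequalities.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property.
For every graph $G$, signature $\sigma$, integer $1\le k\le n$, and $0<\epsilon\le1/2$, there are communities $x_1,\ldots,x_k$ such that\\
(A) the overlap is at most $\lceil\epsilon k\rceil$, and $(1-\epsilon)I\preceq\Gamma\preceq(1+\epsilon)I$;\\
(B) $\Phi(x_1,\ldots,x_k)\le C\sqrt{\lambda_k^\sigma\log(1/\epsilon)}$;\\
(C) $\sum_{i\le k}\phi(x_i)^2\le C\log(1/\epsilon)\sum_{i\le k}\lambda_i^\sigma$.\\
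If $\sigma\equiv1$, then the same holds with every $x_i$ the indicator vector of a set, provided that the condition on $\Gamma$ in (A) is replaced by $\Gamma\succeq\frac12I$.
\end{theorem}

At $\epsilon=1/2$ the dependence on $k$ disappears.

\begin{cor}\label{main cor}
There is an absolute constant $C$ such that for all $G$, $\sigma$, and $k$,
\[
\lambda_k^\sigma\le\min\Phi(x_1,\ldots,x_k)\le C\sqrt{\lambda_k^\sigma}
\qquad\mbox{and}\qquad
\frac14\bar\lambda_k^\sigma\le\min\frac1k\sum_i\phi(x_i)\le C\sqrt{\bar\lambda_k^\sigma}.
\]
The minima are over robustly independent families of $k$ communities.
When $\sigma\equiv1$ they may also be taken over robustly independent families of $k$ sets.
\end{cor}

In other words, restricting the min-max principle to subspaces spanned by indicator vectors costs only Cheeger's square root, in every dimension.
At $\epsilon=1/(k+1)$ the communities in Theorem \ref{main} are disjoint.
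Then (B) gives Theorem \ref{li} for every signature.
After sorting by conductance, (C) gives $\phi(x_i)=O\big(\sqrt{\frac{k}{k+1-i}\bar\lambda_k^\sigma\log(k+1)}\big)$, which implies both parts of Theorem \ref{yy}.
In between, the choice $\epsilon=p/k$ gives overlap $p$ with a loss of $\sqrt{\log(k/p)}$.
A variant of the example in \cite{YY} shows that this whole trade-off is sharp.

\begin{ex}\label{sharp}
Let $k\ge2$, and let $\sigma\equiv1$ or $\sigma\equiv-1$.\\
(A) For every $1\le p\le k/2$ there is a bipartite graph with $\lambda_k^\sigma>0$ in which any $k$ communities with overlap at most $p$ have average conductance at least $\frac14\sqrt{\lambda_k^\sigma\log_2(k/p)}$.\\
(B) In an even cycle, any $k$ robustly independent communities have average conductance at least $\frac1{72}\sqrt{\lambda_k^\sigma}$.
\end{ex}

Earlier inequalities with no dependence on $k$ are of two kinds.
Some restrict the graph or shift the index of the eigenvalue, as for planar graphs \cite{LGT} and graphs with few cycles \cite{Ge}.
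Others hold for all graphs but concern min-max values defined through the topological genus of a complex of set pairs \cite{Z}, rather than $k$ explicit communities.
Makarychev, Makarychev, Shan, and Vijayaraghavan \cite{MMSV} relax partitions in a different way, by inserting buffers; their bound retains a factor of $\log k$.

Section \ref{proof section} contains the proof of Theorem \ref{main}.
Section \ref{example section} verifies Example \ref{sharp}, and Section \ref{algorithm section} explains how the construction can be carried out as an algorithm.

\section{Proof of Theorem \ref{main}}\label{proof section}

The usual approach partitions the spectral embedding into about $k$ parts and extracts one community from each.
The factor $\sqrt{\log k}$ is the cost of so fine a partition.
We use a much coarser partition and extract many communities from each part, by thresholding Gaussian projections and then selecting a well-conditioned subfamily.
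This leads to a dichotomy.
A diffuse embedding yields more communities than its dimension.
A concentrated embedding yields a constant fraction of its dimension, but these communities are disjoint.
We reach exactly $k$ by first setting aside communities that cannot be split, so that all those found afterwards can be.

Several ingredients come from earlier work.
Spreading and dimension reduction are from \cite{LGT}, and the projective distance is from \cite{L,YY}.
Reducing the dimension only as far as a local count of points requires is in the spirit of \cite{ABN}.
Cores and their boundary inequality are used by Lau \cite{Lau} and Li \cite{Li} for $\sigma\equiv1$.
Li also splits sets with a small internal spectral gap, and imposes one linear constraint for each set with a large one.
The main new steps are Theorems \ref{rounding} and \ref{dichotomy}.

\subsection{Definitions and set-up}

Fix $G$, $\sigma$, and $\epsilon$.
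Write $\lambda_i$ for $\lambda_i^\sigma$ and put $\ell=\log(1/\epsilon)\ge\log2$.
The letters $c$ and $C$ denote positive absolute constants that may change from line to line; constants with numerical subscripts stay fixed.

We prove the two versions of the theorem together.
In the \emph{signed case}, a family of communities is \emph{admissible} if $\|\Gamma-I\|\le\epsilon$.
In the \emph{set case} we have $\sigma\equiv1$, all communities are required to be $\{0,1\}$-valued, and a family is admissible if $\Gamma\succeq\frac12I$.
A single community is admissible.
Passing to a subfamily preserves admissibility and does not increase $\Phi$.

\begin{lemma}\label{union}
Suppose that several admissible families, each with $\Phi\le h$, are supported on pairwise disjoint vertex sets.
Then their union is admissible and has $\Phi\le2h$.
\end{lemma}
\begin{proof}
The Gram matrix is block diagonal.
If functions $f_j$ have disjoint supports, then each edge meets at most two supports, so $\|\nabla\sum_jf_j\|^2\le2\sum_j\|\nabla f_j\|^2$.
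\end{proof}

We use $|\cdot|$ for the norm in $\R^r$ and in auxiliary Hilbert spaces.
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm.
For a map $F:V\to\R^r$, define
\begin{align*}
\Sigma(F)&=\sum_ud(u)F(u)F(u)^T,\qquad\qquad \cM(F)=\tr\Sigma(F),\\
\cH(F)&=\|\Sigma(F)\|_{HS}^2=\sum_{u,v}d(u)d(v)\langle F(u),F(v)\rangle^2,\\
\cT(F)&=\sum_{uv\in E}w_{uv}|\nabla F(uv)|\,\big(|F(u)|+|F(v)|\big).
\end{align*}
We call $\cM(F)$ the \emph{mass} of $F$ and $\rk(F)=\cM(F)^2/\cH(F)$ its \emph{effective rank}.
For $P\subseteq V$ let $F_P=\one_PF$; the mass of $P$ is $\cM(F_P)$.
As $P$ ranges over the parts of a partition of $\supp F$, we have $\sum_P\cH(F_P)\le\cH(F)$ and
\begin{equation}\label{cut cost}
\sum_P\cT(F_P)\le\cT(F)+\sum_{uv\ \mathrm{separated}}w_{uv}\big(|F(u)|^2+|F(v)|^2\big).
\end{equation}
Here an edge is \emph{separated} if its ends lie in $\supp F$ and in different parts.

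We will often use Markov's inequality in the following form.
If $t_j,\mu_j\ge0$, $h>0$, and $\sum t_j\le h\sum\mu_j$, then the indices with $t_j\le2h\mu_j$ carry at least half of $\sum\mu_j$.

\subsection{Rounding one map to many communities}

The goal of this subsection is the following statement.

\begin{theorem}\label{rounding}
There is an absolute constant $0<c_0\le1$ such that the following holds.
Let $F:V\to\R^r$ be nonzero, and let $h>0$ satisfy $\cT(F)\le h\cM(F)$.
Then $\supp F$ contains an admissible family of at least $c_0\epsilon^2\rk(F)$ communities with $\Phi\le Ch$.
In particular, it contains a community with $\phi\le Ch$.
\end{theorem}

We will select the family from a random community using a two-sided form of the Bourgain--Tzafriri restricted invertibility theorem.

\begin{lemma}[Youssef {\cite[Corollary 1.2]{Y}}]\label{youssef}
Let $U$ be a real matrix with nonzero columns and let $0<\eta<1$.
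There is a set of at least $\lfloor\eta^2\|U\|_{HS}^2/(9\|U\|^2)\rfloor$ columns which, after each is scaled to unit length, form a matrix $\tilde U$ with $(1-\eta)|t|\le|\tilde Ut|\le(1+\eta)|t|$ for all $t$.
\end{lemma}

A single column always qualifies, so the set can be taken to have at least $\eta^2\|U\|_{HS}^2/(18\|U\|^2)$ columns.

\begin{lemma}\label{selection}
Let $K\ge1$ and $R>0$.
Let $(y,z)$ be a random pair of vectors with finitely many outcomes, such that $|y|=1$, $|z|\le K$, $\|\E yy^T\|\le K/R$, and $\|\E zz^T\|\le K/R$.
Then there are at least $c_K\epsilon^2R$ outcomes $(y_i,z_i)$ such that the Gram matrix of the $y_i$ is within $\epsilon/2$ of $I$ in operator norm, and $|\sum_it_iz_i|\le C_K|t|$ for all $t$.
The positive constants $c_K,C_K$ depend only on $K$.
\end{lemma}
\begin{proof}
Form a matrix $U$ with one column for each outcome, equal to $(y,z)$ times the square root of its probability.
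Then $\|U\|_{HS}^2\ge1$ and $\|U\|^2\le2K/R$.
Lemma \ref{youssef} with $\eta=1/2$ gives $m\ge R/(144K)$ outcomes with $|\sum_it_i(y_i,z_i)|\le C_K|t|$, where $C_K=\frac32\sqrt{1+K^2}$.
The matrix with columns $y_1,\ldots,y_m$ has squared Hilbert--Schmidt norm $m$ and operator norm at most $C_K$.
Apply Lemma \ref{youssef} to this matrix with $\eta=\epsilon/6$.
\end{proof}

Let $\chi(t)=\one_{t>1}$ in the set case and $\chi(t)=\one_{t>1}-\one_{t<-1}$ in the signed case.
Let $g$ be a standard Gaussian vector in $\R^r$, and put $Y(a)=\chi(\langle g,a\rangle)$ for $a\in\R^r$.
The next lemma factors the covariance of $Y$.
It is what allows bounds on operator norms to survive thresholding.

\begin{lemma}\label{gauss}
There is a map $\Psi$ from the unit ball of $\R^r$ to a Hilbert space such that, for all $a,b$ in the ball,\\
(i) $\E(Y(a)-Y(b))^2\le C|a-b|\max(|a|,|b|)^2$;\\
(ii) $\Cov(Y(a),Y(b))=\langle a\otimes\Psi(a),\,b\otimes\Psi(b)\rangle$;\\
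(iii) $|\Psi(a)|^2\le C$ and $|\Psi(a)-\Psi(b)|^2\le C|a-b|$.
\end{lemma}
\begin{proof}
We may assume that $r\ge2$, $|a|\ge|b|$, and $a\ne0$.
It suffices to prove (i) in the set case, because the signed $Y(a)$ is the difference of the set versions at $a$ and $-a$.
Let $q(s)=\PP[sg_1>1]$.
Then $q(0)=0$ and $q'(s)=(2\pi)^{-1/2}s^{-2}e^{-1/(2s^2)}\le Cs^2$ for $s>0$.
With $a'=|b|a/|a|$ we get
\[
\PP[Y(a)\ne Y(a')]=q(|a|)-q(|b|)\le C|a|^2|a-b|.
\]
This settles the case $b=0$.
Otherwise $a'$ and $b$ have equal length and form an angle $\theta\le\pi|a-b|/|a|$.
Project $g$ onto a plane containing them, and condition on the length of the projection.
The events $Y(a')=1$ and $Y(b)=1$ are then arcs of a circle that differ by a rotation through $\theta$.
Both are empty unless the length exceeds $1/|b|$.
Therefore
\[
\PP[Y(a')\ne Y(b)]\le\frac\theta\pi\,e^{-1/(2|b|^2)}\le\frac{|a-b|}{|a|}\,e^{-1/(2|a|^2)}\le C|a|^2|a-b|,
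\]
and (i) follows.

Expand $\chi(st)=\sum_{j\ge0}\alpha_j(s)h_j(t)$ in the orthonormal Hermite polynomials.
Define $\Psi(0)=0$ and
\[
\Psi(a)=\frac1{|a|}\bigoplus_{j\ge1}\alpha_j(|a|)\Big(\frac a{|a|}\Big)^{\otimes(j-1)}.
\]
For unit vectors $e,e'$, the expectation $\E\,h_i(\langle g,e\rangle)h_j(\langle g,e'\rangle)$ equals $\langle e,e'\rangle^j$ if $i=j$ and $0$ otherwise.
This gives (ii).

By (i) and (ii), $|a|^2|\Psi(a)|^2=\Var Y(a)\le C|a|^3$.
So $|\Psi(a)|^2\le C|a|$, and likewise for $b$.
Using (i) and (ii) again,
\begin{align*}
|a|\,|\Psi(a)-\Psi(b)|&\le|a\otimes\Psi(a)-b\otimes\Psi(b)|+|a-b|\,|\Psi(b)|\\
&\le C|a|\,|a-b|^{1/2}+C|a-b|\,|a|^{1/2}.
\end{align*}
Since $|a-b|\le2|a|$, this proves (iii).
\end{proof}

We will combine the factorization with a form of Schur's product inequality.
For real $t_i$, vectors $a_i\in\R^r$, and vectors $\psi_i$ in a Hilbert space,
\begin{equation}\label{schur}
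\Big|\sum_it_i\,a_i\otimes\psi_i\Big|^2\le\Big\|\sum_i|\psi_i|^2a_ia_i^T\Big\|\sum_it_i^2 .
\end{equation}
To see this, rescale so that each $\psi_i$ is a unit vector, with coordinates $\psi_i(j)$.
Then $|\sum_it_i\psi_i(j)a_i|^2\le\|\sum_ia_ia_i^T\|\sum_it_i^2\psi_i(j)^2$, and we sum over $j$.

\begin{lemma}\label{flat}
The conclusion of Theorem \ref{rounding} holds, with an absolute constant in place of $c_0$, if $1/2\le|F(u)|\le1$ for all $u\in\supp F$.
\end{lemma}
\begin{proof}
Scale all weights so that $\cM(F)=1$; this changes neither the hypotheses nor the conclusion.
Then $\vol(\supp F)\le4$ and $\sum_ew_e|\nabla F(e)|\le2h$.
Write $\Sigma=\Sigma(F)$ and $R=\rk(F)=\|\Sigma\|_{HS}^{-2}$.

\emph{Removing large directions.}
Define
\[
\Theta=\sum_{e=uv\in E}w_e\Big(\nabla F(e)\nabla F(e)^T+|\nabla F(e)|\,F(u)F(u)^T\Big).
\]
We have $\tr\Theta\le2\cT(F)\le2h$, so $\Sigma+\Theta/h$ has trace at most $3$.
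Let $Q$ be the projection onto the span of its eigenvectors with eigenvalue at most $12/R$.
Then
\begin{equation}\label{Q}
\|Q\Sigma Q\|\le12/R\qquad\mbox{and}\qquad\|Q\Theta Q\|\le12h/R .
\end{equation}
The rank of $I-Q$ is at most $R/4$, so $\tr((I-Q)\Sigma)\le\sqrt{R/4}\,\|\Sigma\|_{HS}=1/2$.
Hence $\cM(QF)\ge1/2$.
The vertices with $|QF(u)|<1/4$ contribute at most $1/4$ to $\cM(QF)$.
So the vertices with $|QF(u)|\ge1/4$ have volume at least $1/4$.

\emph{A random community.}
Put $x(u)=Y(QF(u))$, which vanishes outside $\supp F$.
We have $\|x\|^2\le4$ always, and $\E\|x\|^2\ge c$ by the last paragraph.
In both cases $\sigma_{uv}Y(a)=Y(\sigma_{uv}a)$.
So for $e=uv$,
\[
\nabla x(e)=Y(a_e)-Y(b_e),\qquad a_e=QF(u),\quad b_e=\sigma_{uv}QF(v),\quad a_e-b_e=Q\nabla F(e).
\]
Lemma \ref{gauss}(i) gives $\E\|\nabla x\|^2\le Ch$.
By Markov's inequality there is an event $\Omega$ of probability at least $c$ on which $\|x\|^2\ge c$ and $\|\nabla x\|^2\le Ch$.
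Any outcome in $\Omega$ is a community with $\cR(x)\le Ch$.
We may therefore assume that $R$ exceeds a large absolute constant.

Let $\bar x=\E x$ and $x^\circ=x-\bar x$.
We claim that for all $f:V\to\R$ and $\xi:E\to\R$,
\begin{equation}\label{cov}
\E\langle x^\circ,f\rangle^2\le\frac CR\|f\|^2\qquad\mbox{and}\qquad\E\langle\nabla x^\circ,\xi\rangle^2\le\frac{Ch}R\|\xi\|^2 .
\end{equation}
By Lemma \ref{gauss} and (\ref{schur}),
\[
\E\langle x^\circ,f\rangle^2=\Big|\sum_ud(u)f(u)\,QF(u)\otimes\Psi(QF(u))\Big|^2\le C\|Q\Sigma Q\|\,\|f\|^2 .
\]
In the same way,
\[
\E\langle\nabla x^\circ,\xi\rangle^2=\Big|\sum_ew_e\xi(e)\,(a_e-b_e)\otimes\Psi(b_e)+\sum_ew_e\xi(e)\,a_e\otimes\big(\Psi(a_e)-\Psi(b_e)\big)\Big|^2 .
\]
Apply (\ref{schur}) to each sum, using $|\Psi(b_e)|^2\le C$ and $|\Psi(a_e)-\Psi(b_e)|^2\le C|\nabla F(e)|$.
Each of the two resulting matrices is at most $CQ\Theta Q$.
The claim now follows from (\ref{Q}).

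\emph{The signed case.}
Here $\bar x=0$.
Condition on $\Omega$, and put $y=x/\|x\|$ and $z=h^{-1/2}\nabla y$.
Conditioning and normalizing multiply the bounds in (\ref{cov}) by at most a constant, so Lemma \ref{selection} applies with an absolute $K$.
It gives at least $c\epsilon^2R$ communities with $\|\Gamma-I\|\le\epsilon/2$ and
\[
\Big\|\nabla\sum_it_i\hat x_i\Big\|^2\le Ch|t|^2\le2Ch\Big\|\sum_it_i\hat x_i\Big\|^2 .
\]

\emph{The set case.}
Here $0\le\bar x\le\PP[g_1>1]<1/6$.
Also $\|\bar x\|^2\ge c$, and $\|\nabla\bar x\|^2\le Ch$ by convexity.
The variable $\langle x,\bar x\rangle/\|\bar x\|^2$ has mean $1$, and variance at most $C/R$ by (\ref{cov}).
Since $R$ is large, we may shrink $\Omega$, keeping at least half of its probability, so that this variable is at most $3/2$ on $\Omega$.
Let $\Pi$ be the projection onto the orthogonal complement of $\bar x$.
Since $0\le\langle x,\bar x\rangle\le\|x\|^2/6$, on $\Omega$ we have
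\[
\|\Pi x\|^2=\|x\|^2-\frac{\langle x,\bar x\rangle^2}{\|\bar x\|^2}\ge\frac34\|x\|^2
\qquad\mbox{and}\qquad
\|\nabla\Pi x\|\le\|\nabla x\|+\frac32\|\nabla\bar x\|\le C\sqrt h .
\]
Moreover $\Pi x=x^\circ-\langle x^\circ,\bar x\rangle\bar x/\|\bar x\|^2$, so (\ref{cov}) also holds with $\Pi x$ in place of $x^\circ$.
Condition on $\Omega$ and apply Lemma \ref{selection} to $y=\Pi x/\|\Pi x\|$ and $z=h^{-1/2}\nabla y$.
We obtain at least $c\epsilon^2R$ indicator vectors $x_i$ with
\[
\Big\|\sum_it_i\hat x_i\Big\|^2\ge\Big\|\sum_it_i\Pi\hat x_i\Big\|^2\ge\Big(1-\frac\epsilon2\Big)\frac34|t|^2\ge\frac12|t|^2 .
\]
As in the signed case, $\cR\le Ch$ on the span of the $y_i$.
That span is orthogonal to $\bar x$, and $\cR(\bar x)\le Ch$.
Hence $\cR\le2Ch$ on the span of $\bar x$ and the $y_i$, which contains every $x_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rounding}]
Partition $\supp F$ by the value of $\lfloor\log_2|F(u)|+\zeta\rfloor$, where $\zeta$ is uniform in $[0,1]$.
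Suppose that the ends of an edge $e$ have images of lengths $s\ge t>0$.
Then $e$ is separated with probability $\min(1,\log_2(s/t))\le2(s-t)/s\le2|\nabla F(e)|/s$.
By (\ref{cut cost}), some $\zeta$ gives $\sum_P\cT(F_P)\le3\cT(F)$.

The parts with $\cT(F_P)\le6h\cM(F_P)$ carry at least half of the mass.
By the Cauchy--Schwarz inequality, their effective ranks sum to at least $(\cM(F)/2)^2/\cH(F)=\rk(F)/4$.
Each such $F_P$ satisfies the hypothesis of Lemma \ref{flat} after multiplication by a scalar.
Apply that lemma to each of them, and then apply Lemma \ref{union}.
\end{proof}

\subsection{Finding a partition with concentrated or diffuse parts}

Fix a map $F$.
For $u,v\in\supp F$, let $d_M(u,v)$ be the sine of the angle between the lines through $F(u)$ and $F(v)$.
This distance is Euclidean: it equals $\|X(u)-X(v)\|_{HS}$, where $X(u)=F(u)F(u)^T/(\sqrt2\,|F(u)|^2)$.
Let $B_t(u)=\{v\in\supp F:d_M(u,v)\le t\}$.

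\begin{lemma}\label{geometry}
(i) For an edge $uv$ inside $\supp F$, we have
\[
d_M(u,v)\max(|F(u)|,|F(v)|)\le|\nabla F(uv)|.
\]
(ii) If $\eta:\supp F\to[0,1]$ is $K$-Lipschitz for $d_M$, then each edge contributes at most $1+K$ times as much to $\cT(\eta F)$ as to $\cT(F)$.\\
(iii) If $\Sigma(F)\preceq I$, then every ball $B_{0.7}(u)$ has mass at most $2$.
\end{lemma}
\begin{proof}
The distance from $F(u)$ to the line through $F(v)$ is $|F(u)|d_M(u,v)$, which gives (i) by symmetry.
Part (ii) is clear for an edge with an end outside $\supp F$.
For the other edges it follows from (i) and
\[
|\nabla(\eta F)(uv)|\le|\eta(u)-\eta(v)|\,|F(u)|+|\nabla F(uv)|.
\]
For (iii), evaluating $\Sigma(F)$ at the unit vector $F(u)/|F(u)|$ gives $\sum_vd(v)|F(v)|^2(1-d_M(u,v)^2)\le1$.
\end{proof}

\begin{lemma}[Charikar, Chekuri, Goel, Guha, and Plotkin \cite{CCGGP}]\label{ccggp}
For $\Delta>0$, every finite subset of $\R^N$ has a random partition into parts of diameter at most $\Delta$, in which any two points $a,b$ lie in different parts with probability at most $C\sqrt N|a-b|/\Delta$.
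\end{lemma}

\begin{theorem}\label{dichotomy}
There is an absolute constant $C_1$ such that the following holds.
Let $F:V\to\R^r$ and $\tau>0$ satisfy $\Sigma(F)\preceq I$, $\cM(F)\ge r/2$, and $\cT(F)\le\tau r$.
Then $\supp F$ contains either\\
(a) at least $r/64$ disjoint communities, each with $\phi\le C_1\tau\sqrt\ell$, or\\
(b) an admissible family of $2r$ communities with overlap at most $\lceil\epsilon r\rceil$ and $\Phi\le C_1\tau\sqrt\ell$.
\end{theorem}
\begin{proof}
Note that $\cM(F)\le r$.
Put $\delta=c_0\epsilon^2/192$.
Let $\Lambda$ be a linear map from the space of $r\times r$ matrices to $\R^N$ whose entries are independent centered Gaussians of variance $1/N$.
Then $\E|\Lambda X(u)-\Lambda X(v)|\le d_M(u,v)$.
Call a pair $u,v$ \emph{distorted} if $|\Lambda X(u)-\Lambda X(v)|$ lies outside $[d_M(u,v)/2,\,2d_M(u,v)]$.
By the standard chi-squared tail bound, this has probability at most $2e^{-cN}$.
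Choose $N\le C\ell$ so that the probability is at most $\delta/4$.

Partition $\supp F$ by applying Lemma \ref{ccggp} to the points $\Lambda X(u)$ with $\Delta=0.005$.
An edge $uv$ is separated with probability at most $C\sqrt\ell\,d_M(u,v)$.
Let $H=\eta F$ for any fixed $\eta:\supp F\to[0,1]$.
On its support, $H$ defines the same distance as $F$.
So (\ref{cut cost}) and Lemma \ref{geometry}(i) give
\begin{equation}\label{partition cost}
\E\sum_P\cT(H_P)\le C\sqrt\ell\,\cT(H).
\end{equation}
Call $u\in\supp F$ \emph{heavy} if $B_{0.02}(u)$ has mass at least $\delta$, and \emph{light} otherwise.
One of these two classes has mass at least $r/4$.

\emph{Case 1: the heavy vertices have mass at least $r/4$.}
Let $Z$ be a maximal set of heavy vertices at pairwise distances greater than $0.04$.
The balls $B_{0.02}(z)$ with $z\in Z$ are disjoint.
So by Lemma \ref{geometry}(iii), each ball $B_{0.5}(u)$ contains at most $2/\delta$ points of $Z$.
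Call a heavy vertex $u$ \emph{good} if no pair $u,z$ with $z\in Z\cap B_{0.5}(u)$ is distorted.
Each heavy vertex is good with probability at least $1/2$.
Thus the mass of the good vertices has expectation at least $r/8$, and is at least $r/16$ with probability at least $1/16$.
By (\ref{partition cost}) and Markov's inequality, we can fix an outcome in which this mass is at least $r/16$ and $\sum_P\cT(F_P)\le C\tau\sqrt\ell\,r$.

Let $u,v$ be good vertices in the same part with $d_M(u,v)\le0.46$.
Choose $z\in Z$ with $d_M(v,z)\le0.04$.
Neither the pair $u,z$ nor the pair $v,z$ is distorted, so
\[
d_M(u,z)\le2|\Lambda X(u)-\Lambda X(z)|\le2(0.005+0.08)=0.17 .
\]
Hence $d_M(u,v)\le0.21$.
It follows that the good vertices of each part fall into classes of diameter at most $0.21$, and that different classes in one part are more than $0.46$ apart.

For a class $A$ in a part $P$, define
\[
F^A(u)=\max\big(0,1-5d_M(u,A)\big)F_P(u).
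\]
These maps have disjoint supports.
Each support lies in a ball of radius $0.41$, so $\cM(F^A)\le2$.
Also $\sum_A\cM(F^A)\ge r/16$.
Each edge meets at most two supports, so Lemma \ref{geometry}(ii) gives $\sum_A\cT(F^A)\le12\sum_P\cT(F_P)$.
By Markov's inequality, the maps with $\cT(F^A)\le C\tau\sqrt\ell\,\cM(F^A)$ have total mass at least $r/32$.
There are therefore at least $r/64$ of them.
Theorem \ref{rounding} gives one community for each, and (a) holds.

\emph{Case 2: the set $W$ of light vertices has mass at least $r/4$.}
Let
\[
H(u)=\max\big(0,1-100d_M(u,W)\big)F(u).
\]
Put $\mu=\cM(H)$ and $\mu_P=\cM(H_P)$.
Then $r/4\le\mu\le r$ and $\cT(H)\le101\tau r$.
Since $\Sigma(H)\preceq I$, we have $\cH(H)\le\mu$.
For $u\in\supp H$, the ball $B_{0.01}(u)$ lies in $B_{0.02}(u')$ for some light $u'$, so its mass is less than $\delta$.

Two vertices at distance greater than $0.01$ lie in the same part only if they form a distorted pair.
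Expand $\sum_P\cH(H_P)$ and $\sum_P\mu_P^2$ as sums over ordered pairs of vertices in a common part.
In each sum, the pairs at distance at most $0.01$ contribute at most $\delta\mu$.
Therefore
\[
\E\sum_P\cH(H_P)\le\delta\mu+\frac\delta4\cH(H)\le2\delta\mu,\qquad
\E\sum_P\mu_P^2\le\delta\mu+\frac\delta4\mu^2\le2\delta r\mu .
\]
By (\ref{partition cost}), $\E\sum_P\cT(H_P)\le h\mu$ with $h=C\tau\sqrt\ell$.
Fix an outcome with
\[
\sum_P\Big(\frac{\cH(H_P)}{2\delta}+\frac{\mu_P^2}{2\delta r}+\frac{\cT(H_P)}h\Big)\le3\mu .
\]
Keep the parts with $\mu_P>0$ whose summand is at most $6\mu_P$.
They satisfy $\sum\mu_P\ge\mu/2\ge r/8$, and each has
\[
\rk(H_P)\ge\frac{\mu_P}{12\delta},\qquad\mu_P\le12\delta r,\qquad\cT(H_P)\le6h\mu_P .
\]
By Theorem \ref{rounding} and the choice of $\delta$, each of these parts contains an admissible family of exactly $\lceil16\mu_P\rceil$ communities with $\Phi\le Ch$.
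Together there are at least $2r$ communities.
The overlap is at most $\lceil192\delta r\rceil\le\lceil\epsilon r\rceil$.
By Lemma \ref{union}, (b) holds.
\end{proof}

\subsection{Reaching exactly $k$ communities}

A community $x$ with support $S$ is a \emph{core} if $\phi(\one_Tx)\ge\phi(x)$ for every nonempty $T\subseteq S$.
Any community can be restricted to a core without increasing its conductance, by choosing the best $T$.
For $a>0$, a core is \emph{$a$-solid} if
\[
w(T,S\setminus T)\ge a\min\big(\vol(T),\vol(S\setminus T)\big)\qquad\mbox{for all }T\subseteq S .
\]

\begin{lemma}\label{core}
Let $x$ be a core with support $S$.\\
(i) For every $T\subseteq S$, we have $w(T,V\setminus S)\le\phi(x)\vol(T)+w(T,S\setminus T)$.\\
(ii) If $x$ is not $a$-solid, then $S$ contains two disjoint cores of conductance at most $\phi(x)+2a$.\\
(iii) If $x$ is $a$-solid, then there is a linear functional on $\R^V$ such that every $f$ in its kernel satisfies
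\[
\|\one_Sf\|^2\le\frac{12}{a^2}\sum_{uv\subseteq S}w_{uv}\nabla f(uv)^2 .
\]
\end{lemma}
\begin{proof}
Edge by edge, $b(\one_Tx)+b(\one_{S\setminus T}x)\le b(x)+2w(T,S\setminus T)$.
Since $x$ is a core, $b(\one_{S\setminus T}x)\ge\phi(x)\vol(S\setminus T)$.
Subtracting gives
\[
b(\one_Tx)\le\phi(x)\vol(T)+2w(T,S\setminus T).
\]
The left side is at least $w(T,V\setminus S)+w(T,S\setminus T)$, which proves (i).
For (ii), apply the displayed inequality to both sides of a cut that violates solidity, and restrict each side to a core.

For (iii), use evaluation at the vertex if $|S|=1$.
Otherwise, give $S$ the probability measure proportional to $d$, with mean $\E_S$ and variance $\Var_S$.
Apply the classical Cheeger inequality \cite{SJ} to the unsigned graph induced on $S$, with loops added to restore the degrees $d$.
It gives
\begin{equation}\label{poincare}
\frac{a^2}2\Var_S(\psi)\le\frac1{\vol(S)}\sum_{uv\subseteq S}w_{uv}(\psi(u)-\psi(v))^2\qquad\mbox{for all }\psi:S\to\R .
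\end{equation}
Let $\nu$ be the second smallest eigenvalue of the quotient $\sum_{uv\subseteq S}w_{uv}\nabla f(uv)^2/\|\one_Sf\|^2$ on $\R^S$.
Let $f_1,f_2$ be its first two eigenfunctions, orthonormal with respect to $\E_S$, and let $f_\theta=f_1\cos\theta+f_2\sin\theta$.
The average of $\E_S|f_\theta|$ over $\theta$ is $\frac2\pi\E_S\sqrt{f_1^2+f_2^2}\le2\sqrt2/\pi$.
So some $\theta$ has $\Var_S|f_\theta|\ge1-8/\pi^2>1/6$.
Apply (\ref{poincare}) to $\psi=|f_\theta|$.
Since $|\psi(u)-\psi(v)|\le|\nabla f_\theta(uv)|$, we get $\nu\ge a^2/12$.
The functional $f\mapsto\E_S(ff_1)$ therefore has the required property.
\end{proof}

\begin{lemma}\label{completion}
There is an absolute constant $C_2$ such that the following holds.
Let $1\le j\le n$, let $t>0$ satisfy $t\ge\lambda_j$, and put $a=\sqrt{C_2\ell t}$.
Let $\cF$ be an inclusion-maximal family of disjoint $a$-solid cores of conductance at most $15a$.
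Suppose that $r=j-|\cF|>0$.
Then there is an admissible family of $2r$ communities, all disjoint from the members of $\cF$, with overlap at most $\lceil\epsilon r\rceil$ and $\Phi\le60a$.
\end{lemma}
\begin{proof}
Choose $C_2$ so that $a\ge180\sqrt t$ and $a\ge3C_1\sqrt{\ell t}$.
Let $U$ be the union of the supports in $\cF$.
The span of the first $j$ eigenfunctions contains $r$ orthonormal functions on which the $|\cF|$ functionals of Lemma \ref{core}(iii) vanish.
Use them as the coordinates of a map $F_0:V\to\R^r$.
Then $\Sigma(F_0)=I$ and $\sum_ew_e|\nabla F_0(e)|^2\le tr$.
The Cauchy--Schwarz inequality gives $\cT(F_0)\le\sqrt{2t}\,r$.
Put $\psi(u)=|F_0(u)|^2$.
Summing Lemma \ref{core}(iii) over all cores and coordinates gives
\[
\sum_{u\in U}d(u)\psi(u)\le\frac{12tr}{a^2}\le\frac r2 .
\]
So $F=\one_{V\setminus U}F_0$ has $\Sigma(F)\preceq I$ and $\cM(F)\ge r/2$.

Next we bound $\cT(F)$.
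Apply Lemma \ref{core}(i) to the sets $T=\{u\in S:\psi(u)>s\}$, integrate over $s>0$, and sum over the cores.
This gives
\[
\sum_{u\in U,\,v\notin U}w_{uv}\psi(u)\le15a\cdot\frac{12tr}{a^2}+\sum_{uv\subseteq U}w_{uv}|\psi(u)-\psi(v)| .
\]
An edge from $u\in U$ to $v\notin U$ contributes $w_{uv}\psi(v)\le w_{uv}\psi(u)+w_{uv}|\psi(u)-\psi(v)|$ to $\cT(F)$.
An edge that misses $U$ contributes equally to $\cT(F)$ and $\cT(F_0)$.
For every edge, $w_{uv}|\psi(u)-\psi(v)|$ is at most its contribution to $\cT(F_0)$.
Hence
\[
\cT(F)\le\cT(F_0)+\frac{180tr}a\le3\sqrt t\,r .
\]

Apply Theorem \ref{dichotomy} with $\tau=3\sqrt t$, so that $C_1\tau\sqrt\ell\le a$.
In case (b) we are done.
In case (a) we obtain at least $r/64$ disjoint cores outside $U$, each of conductance at most $a$.
By the maximality of $\cF$, no core outside $U$ of conductance at most $15a$ is $a$-solid.
So Lemma \ref{core}(ii) lets us split every core in two, seven times in succession.
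The result is at least $2r$ disjoint cores of conductance at most $a+14a$.
By Lemma \ref{union} they have $\Phi\le60a$.
\end{proof}

\subsection{The main result}\label{stages}

\begin{proof}[Proof of Theorem \ref{main}]
If $\lambda_k=0$, then at least $k$ components of $G$ carry a $\pm1$-valued solution of $\nabla x=0$, which can be taken to be $1$ in the set case.
These communities suffice.

Now assume that $\lambda_k>0$.
For $i\ge0$ put
\[
t_i=4^i\bar\lambda_k,\qquad a_i=\sqrt{C_2\ell t_i},\qquad s_i=|\{j\le k:\lambda_j>t_i\}|,
\]
and let $s_{-1}=k$.
We work in stages $i=0,1,\ldots$.
At the start of stage $i$ we have a family $\cF$ of disjoint cores of conductance at most $15a_i/2$, whose deficit $m=k-|\cF|$ satisfies $0<m\le2s_{i-1}$.
Initially $\cF$ is empty.
Stage $i$ runs as follows.
\begin{enumerate}
\item If at least $m$ members of $\cF$ are not $a_i$-solid, split $m$ of them by Lemma \ref{core}(ii) and stop.
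\item Otherwise, discard the members that are not $a_i$-solid.
Then add $a_i$-solid cores of conductance at most $15a_i$ one at a time, keeping the family disjoint.
Stop if it reaches $k$ members.
If it does not, it becomes maximal with some deficit $m'>0$.
\item If $m'>2s_i$, apply Lemma \ref{completion} with $j=k-s_i$ and $t=t_i$.
Here $r=m'-s_i>m'/2$, so the lemma supplies more than $m'$ communities.
Add $m'$ of them and stop.
\item If $m'\le2s_i$, go on to stage $i+1$.
\end{enumerate}

A stage $i\ge1$ is reached only if $s_{i-1}>0$, and then $t_i<4\lambda_k$.
Also $t_0\le\lambda_k$.
So the process stops, with exactly $k$ communities, at a stage where $a_i\le2\sqrt{C_2\ell\lambda_k}$.
The final family consists of disjoint cores of conductance at most $15a_i$, together with at most one family from Lemma \ref{completion}, which is disjoint from these cores.
Its overlap is at most $\lceil\epsilon k\rceil$.
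By Lemma \ref{union} it is admissible and has $\Phi\le120a_i$.
This proves (A) and (B) in both versions.

Stage $i$ removes at most $m$ communities, so it introduces at most $2m\le4s_{i-1}$.
Each of these has conductance at most $60a_i$.
Therefore
\[
\sum_{j\le k}\phi(x_j)^2\le C\ell\sum_{i\ge0}t_is_{i-1}
=C\ell\Big(k\bar\lambda_k+\sum_{j\le k}\ \sum_{i\ge1:\ t_i<4\lambda_j}t_i\Big)
\le C\ell\Big(1+\frac{16}3\Big)\sum_{j\le k}\lambda_j ,
\]
which is (C).
\end{proof}

\section{Noisy Bipartite Hypercubes and Cycles}\label{example section}

In this section we verify Example \ref{sharp}.
Part (A) adapts the hypercube examples of \cite{LGT,YY}.
We use a bipartite double cover, which makes the eigenvalues exact.

\subsection{Background}

Give $\{0,1\}^k$ the uniform probability measure.
For $0\le\rho<1$, the noise operator $N_\rho$ has matrix entries
\[
N_\rho(y,z)=\prod_{i=1}^k\frac{1+\rho(-1)^{y_i+z_i}}2 .
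\]
It has eigenvalue $\rho^{|J|}$ on the Walsh function $(-1)^{\sum_{i\in J}y_i}$.
The Bonami--Beckner inequality (see \cite{O}) implies that $\E[fN_\rho f']\le\|f\|_{1+\rho}\|f'\|_{1+\rho}$ for all functions $f,f'$ on the cube.

Given $1\le p\le k/2$, define $\rho$ by $1-\rho=1/\log_2(k/p)$.
Our graph has vertex set $\{0,1\}^k\times\{0,1\}$, with an edge of weight $N_\rho(y,z)$ between $(y,0)$ and $(z,1)$.
Every vertex has degree $1$.

\subsection{Eigenvalues}

For either constant signature, the eigenvalues are $1\pm\rho^{|J|}$ for $J\subseteq\{1,\ldots,k\}$.
Hence $\lambda_k^\sigma=1-\rho$, that is, $\lambda_k^\sigma\log_2(k/p)=1$.
When $\sigma\equiv-1$, the $k$ vectors $x_i(y,s)=(-1)^{y_i+s}$ are orthogonal bipartite communities with $\Phi=1-\rho$.
So the first inequality in (\ref{easy}) is an equality for this family.

\subsection{Conductance}

Let $x$ be a community whose support has densities $\alpha_0$ and $\alpha_1$ in the two sides, and put $\alpha=(\alpha_0+\alpha_1)/2$.
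The support has volume $2^{k+1}\alpha$.
The edges inside it have weight at most $2^k(\alpha_0\alpha_1)^{1/(1+\rho)}\le2^k\alpha^{2/(1+\rho)}$.
Counting only the edges that leave the support, we get
\[
\phi(x)\ge1-\alpha^{(1-\rho)/(1+\rho)}\ge1-\alpha^{(1-\rho)/2}.
\]
For $k$ communities with overlap at most $p$, the average of $\alpha$ is at most $p/k$.
By concavity, their average conductance is at least
\[
1-(p/k)^{(1-\rho)/2}=1-2^{-1/2}>1/4 .
\]
This proves Example \ref{sharp}(A).

The same graph explains why the set version of Theorem \ref{main} has no upper bound on $\Gamma$.
For indicator vectors, the values of $\alpha$ sum to $\sum_i\langle\hat x_i,\one\rangle^2/\|\one\|^2\le\|\Gamma\|$.
So an absolute bound on $\|\Gamma\|$ would bring back the factor $\sqrt{\log k}$.

\subsection{Cycles}

On an even cycle, multiplication by alternating signs exchanges the two constant signatures, so we may take $\sigma\equiv1$.
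Divide the cycle into $\lfloor k/2\rfloor$ arcs of at most $4n/k$ vertices each.
Let $\Pi$ be the projection onto the functions that are constant on each arc.
A community $x$ is nonconstant on at most $b(x)$ arcs, and each arc has volume at most $8n/k$.
So $\|\hat x-\Pi\hat x\|^2\le8n\phi(x)/k$.

For a robustly independent family, $\sum_i\hat x_i\hat x_i^*$ is at least half of a projection of rank $k$.
Since $\Pi$ has rank at most $k/2$, we get $\sum_i\|\hat x_i-\Pi\hat x_i\|^2\ge k/4$.
The average conductance is therefore at least $k/(32n)$.
Finally,
\[
\lambda_k=1-\cos\big(2\pi\lfloor k/2\rfloor/n\big)\le\tfrac12(\pi k/n)^2,
\]
and Example \ref{sharp}(B) follows.

\section{An Algorithm}\label{algorithm section}

The four steps in Section \ref{stages} already have the form of an algorithm.
We indicate here how to avoid exhaustive search in them, assuming exact real arithmetic, eigendecompositions, and Gaussian sampling.
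None of the results above depends on this discussion.
We have not analyzed numerical precision or run experiments.

\begin{enumerate}
\item For a fixed community $x$, the function $T\mapsto b(\one_Tx)$ is a cut function plus a linear function.
So a core can be found by a parametric minimum cut.
\item Solidity can be replaced by (\ref{poincare}), which is an eigenvalue condition and is all that Lemma \ref{core}(iii) uses.
When it fails, a Cheeger sweep finds the cut needed in Lemma \ref{core}(ii).
\item Maximality of $\cF$ is used only for the cores met during the seven rounds of splitting.
If one of them turns out to be solid, add it to $\cF$ and return to the end of step 2 in Section \ref{stages}.
This happens at most $k$ times in each stage.
There are $O(\log(k+1))$ stages, because $\lambda_k\le k\bar\lambda_k$.
\item After the constants are relaxed, each random partition succeeds with constant probability, and success can be checked.
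\item The vectors in Lemma \ref{selection} are bounded.
So their distribution can be replaced by $O(R^2)$ independent samples, by Chebyshev's inequality in the Hilbert--Schmidt norm.
Here $R\le k$, and Youssef's selection procedure is deterministic and greedy.
\end{enumerate}

\end{document}
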